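# Maximum Integral Flows with Energy Constraints: Hardness in General, and a Short Proof under Battery Slack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Maximum Integral Flow with Energy Constraints problem, a node $v$ of a directed graph has a battery $b(v)$ and pays $w(vu)$ for each unit of flow it sends on the edge $vu$. Let $k$ be the largest value of an integral $rs$-flow that respects the batteries. The main theorem of Nutov [8] asserts that such a flow of value at least $\lfloor k/16\rfloor$ can always be found in polynomial time. We show that this assertion implies P = NP. Thus, unless P = NP, it has no proof at full strength.

We then give a short proof of a corrected version. The value $\lfloor k/16\rfloor$ is achievable in polynomial time if $w(vu)\le\frac{15}{16}b(v)$ for every edge $vu$, and on all instances if the batteries may be exceeded by a factor of $\frac{17}{16}$. The same argument improves the degree violation for Weighted-Degree Constrained Min-Cost $k$-Flow from 4 to 2, once edges heavier than the bound of their tail are deleted. Each algorithm solves one linear program and one ordinary min-cost flow problem.

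**Categories and Subject Descriptors:** G.2.2 [Discrete Mathematics]: Graph Theory, Network problems

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

### 1.1 Problem definition and motivation

A sensor that forwards a packet spends an amount of energy that depends on the recipient. How many indivisible packets can a network of sensors deliver to a base station on the batteries it has? Bodlaender, Tan, van Dijk and van Leeuwen [1] studied this question as an integral flow problem.

Let $G=(V,E)$ be a directed graph with a source $r$ and a sink $s$. We may assume that no edge enters $r$ or leaves $s$. Write $\delta(v)$ for the set of edges with tail $v$. A *fractional flow* is a function $x:E\to\mathbb R_{\ge0}$ whose inflow and outflow agree at every node other than $r,s$. Its *value* is the outflow of $r$. A *flow* is a fractional flow that is integral on every edge. All weights, batteries and costs are nonnegative rationals. Given edge-weights $w$, put

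$$W_x(v)=\sum_{e\in\delta(v)}w(e)x(e),\qquad w_{\max}(v)=\max_{e\in\delta(v)}w(e),$$

with $w_{\max}(v)=0$ if $\delta(v)=\emptyset$.

**Maximum Integral Flow with Energy Constraints**

*Instance:* $G,r,s$ as above, weights $w$ on the edges, and batteries $b$ on the nodes.

*Objective:* Maximize the value of a flow $f$ that is *feasible*, meaning that

$$W_f(v)\le b(v)\quad\text{for all }v\in V.\tag{1}$$

We denote the optimum by $k$. We exclude instances with an $rs$-path of weight zero, where $k=\infty$. A feasible flow cannot use an edge that weighs more than the battery of its tail. Deleting such edges, we assume that

$$w_{\max}(v)\le b(v)\quad\text{for all }v\in V.\tag{2}$$

The fractional version of the problem is a linear program, while the integral version is APX-hard [1]. In answer to a question of [1], Nutov stated the following.

**Claim ([8, Theorem 1.1]).** *In polynomial time one can decide whether $k\ge1$ and compute a feasible flow of value at least $\lfloor k/16\rfloor$. This yields an approximation ratio that is at least $1/31$ and tends to $1/16$ as $k$ grows.*

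The argument in [8] is the only one we know for the Claim. It uses iterative rounding for ring set functions, with uncrossing and a token count, and then scales the batteries down.

### 1.2 Our results

We do not prove the Claim as stated, because it is false unless P = NP.

**THEOREM 1.1.** *Unless P = NP, no polynomial time algorithm finds a feasible flow of value at least $\lfloor k/16\rfloor$ on every instance. The same holds for the value $\lfloor k/|E|^{1-\varepsilon}\rfloor$, for any fixed $0<\varepsilon<1$. This is so even if all batteries equal one integer $K$, given in unary, and all weights are $1$ or $K$.*

The reduction uses edges on which a single transmission empties a battery. Edges that do this, or nearly do, are the only obstacle to the Claim.

**THEOREM 1.2.** *Given an instance satisfying (2) and a rational $0<\varepsilon\le1$, one can in polynomial time decide whether $k\ge1$ and compute a flow $f$ of value at least $\lfloor\varepsilon k\rfloor$ with*

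$$W_f(v)\le\varepsilon\, b(v)+w_{\max}(v)\le(1+\varepsilon)\,b(v)\quad\text{for all }v\in V.$$

*In particular, $f$ is feasible if $w_{\max}(v)\le(1-\varepsilon)b(v)$ for all $v$. The Claim therefore holds on all instances in which $w_{\max}(v)\le\frac{15}{16}b(v)$ for all $v$.*

The second result of [8] concerns the following problem, in which $k$ is part of the input.

**Weighted-Degree Constrained Min-Cost $k$-Flow**

*Instance:* $G,r,s,w,b$ as above, costs $c$ on the edges, and a positive integer $k$.

*Objective:* Find a cheapest edge set $F$ that contains $k$ edge-disjoint $rs$-paths and has $w(F\cap\delta(v))\le b(v)$ for all $v\in V$.

Let $P_k$ consist of the vectors $x\in[0,1]^E$ such that $W_x(v)\le b(v)$ for all $v$, and the edges entering $S$ have total $x$-value at least $k$ whenever $s\in S\subseteq V-r$. Let $\tau^*=\min\{c\cdot x:x\in P_k\}$.

**THEOREM 1.3.** *For any instance of Weighted-Degree Constrained Min-Cost $k$-Flow, one can in polynomial time either determine that $P_k=\emptyset$, or find an edge set $F$ of cost at most $\tau^*$ that contains $k$ edge-disjoint $rs$-paths and satisfies*

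$$w(F\cap\delta(v))\le b(v)+w_{\max}(v)\quad\text{for all }v\in V.$$

*If (2) holds, then this bound is at most $2b(v)$.*

Theorem 1.2 of [8] states the bound $4b(v)$ without assuming (2), but some such assumption is needed. Take 16 internally disjoint $rs$-paths of length two with unit weights. Let $b(r)=b(s)=1$, and let $b(v)=1/16$ at the inner nodes. Then $x\equiv1/16$ lies in $P_1$, yet every $rs$-path gives its inner node $v$ weighted degree $16b(v)$.

For the $k$-flow problem itself this omission is harmless, since enforcing (2) loses no integral solution. It matters in the derivation of the Claim, because scaling the batteries down can destroy (2). Indeed, the same graph refutes Lemma 2.3 and Corollary 2.4 of [8], which would give an $rs$-path whose inner node has weighted degree at most $1/4$.

Theorems 1.2 and 1.3 both follow from one rounding statement.

**THEOREM 1.4.** *Given weights $w$, costs $c$, and a rational fractional flow $x$ of integer value $\ell$, one can compute in polynomial time a flow $f$ of value $\ell$ such that $c\cdot f\le c\cdot x$, $f(e)\le\lceil x(e)\rceil$ for all $e\in E$, and*

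$$W_f(v)\le W_x(v)+w_{\max}(v)\quad\text{for all }v\in V.$$

The idea behind Theorem 1.4 comes from assignment problems. Shmoys and Tardos [11] sort by weight and round within an integral polytope, losing one largest weight. The form we use, with nested prefix sums and summation by parts, appears in the utility guarantee of Budish, Che, Kojima and Milgrom [2]. See also Knuth [6] for rounding prefix sums by network flows. Our step is to apply this device at all nodes of a network at once. This replaces the whole iterative rounding argument of [8].

The layout of the reduction for Theorem 1.1 follows the classical reductions from satisfiability to two-commodity flow [3] and to two disjoint paths [4]. Shepherd and Vetta [10] prove polynomial inapproximability for related single-sink flow problems without a no-bottleneck assumption. For the present problem, we know of no earlier bound stronger than the APX-hardness of [1].

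Our proofs use only the NP-hardness of 3-SAT [5], polynomial time linear programming [7], and three standard facts about flows [9]:

- the max-flow min-cut theorem;
- decomposition of a flow into at most $|E|$ simple paths and cycles, with integer multiplicities if the flow is integral;
- the integrality theorem: if a fractional flow of integer value $\ell$ exists under integer edge capacities, then some cheapest such flow is integral, and one can be found in polynomial time.

## 2. PROOF OF THEOREM 1.1

Let $\varphi$ be a 3-CNF formula with clauses $C_1,\dots,C_m$ and variables $y_1,\dots,y_n$, each of which occurs in $\varphi$. Let $K>2n$ be an integer. We build an instance in which every battery is $K$. The edges called *heavy* have weight $K$, and all others have weight 1.

1. Create *hubs* $u_0,\dots,u_n$ and $z_0,\dots,z_m$, where $u_n=z_0$. Set $r=u_0$ and $s=z_m$.
2. For every clause $C_j$ and every literal $\lambda\in C_j$, create $K$ nodes, the *switches* of $(\lambda,C_j)$. For each such switch $v$, add an edge $z_{j-1}v$ and a heavy edge $vz_j$.
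3. For every $i$ and every $\lambda\in\{y_i,\bar y_i\}$, add a path $Q_\lambda$ from $u_{i-1}$ to $u_i$. Its inner nodes are all the switches of $\lambda$, in order of nonincreasing clause index.

Exactly two edges leave a switch of $\lambda$: its heavy edge and the next edge of $Q_\lambda$. There are at most $3mK$ switches, and $n\le3m$, so $|E|\le9mK+2n\le15mK$.

**LEMMA 2.1.** *If $\varphi$ is satisfiable, then $k\ge K$.*

PROOF. Fix a satisfying assignment. For each $i$, send $K$ units from $u_{i-1}$ to $u_i$ along the path of the false literal of $y_i$. For each $j$, choose a true literal $\lambda\in C_j$, and send one unit along $z_{j-1},v,z_j$ for each of the $K$ switches $v$ of $(\lambda,C_j)$. This is a flow of value $K$.

A hub, or a switch of a false literal, sends at most $K$ units, all on edges of weight 1. A switch of a true literal sends at most one unit. Hence (1) holds. ∎

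**LEMMA 2.2.** *If $k>2n$, then $\varphi$ is satisfiable.*

PROOF. Let $f$ be a feasible flow of value greater than $2n$. Call a literal $\lambda$ *busy* if the first edge of $Q_\lambda$ carries at least two units. A switch that receives at least two units cannot use its heavy edge, since it would then spend at least $K+1$. It therefore passes everything it receives along its path. By induction along $Q_\lambda$:

$$\text{no switch of a busy literal sends flow on its heavy edge.}\tag{3}$$

Decompose $f$ into cycles and more than $2n$ simple $rs$-paths, each carrying one unit. If $\lambda$ is not busy, then at most one of these paths uses the first edge of $Q_\lambda$. There are $2n$ literals, so some path $P$ of the decomposition avoids all such first edges.

At a hub $u_{i-1}$ with $1\le i\le n$, the path $P$ must thus enter $Q_{\lambda_i}$ for a busy literal $\lambda_i\in\{y_i,\bar y_i\}$. By (3), it follows $Q_{\lambda_i}$ to $u_i$. So $P$ begins with $Q_{\lambda_1},\dots,Q_{\lambda_n}$. We show that the assignment making $\lambda_1,\dots,\lambda_n$ false satisfies $\varphi$.

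Give level 0 to every $u_i$, level $j$ to $z_j$, and level $j-1$ to the switches of $C_j$. The rest of $P$ goes from $z_0$, at level 0, to $z_m$, at level $m$. It avoids $u_0,\dots,u_{n-1}$, because $P$ is simple. By the order chosen in step 3, the only edges available to it that raise the level are the heavy ones, and a heavy edge of $C_j$ raises it from $j-1$ to $j$.

Hence, for every $j$, the path $P$ uses the heavy edge of a switch of $(\lambda,C_j)$ for some $\lambda\in C_j$. By (3), this $\lambda$ is not busy. It is therefore none of $\lambda_1,\dots,\lambda_n$, and so it is true. ∎

Take $K=16(2n+1)$. By the two lemmas, a feasible flow of value at least $\lfloor k/16\rfloor$ has value greater than $2n$ exactly when $\varphi$ is satisfiable. An algorithm that finds such a flow thus decides 3-SAT.

For the second statement, take $K=(15m(2n+1))^{\lceil1/\varepsilon\rceil}$, which is polynomial in the size of $\varphi$. If $\varphi$ is satisfiable, then

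$$\frac{k}{|E|^{1-\varepsilon}}\ge\frac{K}{(15mK)^{1-\varepsilon}}\ge\frac{K^\varepsilon}{15m}\ge2n+1,$$

and we conclude in the same way. This proves Theorem 1.1.

**Remark.** The exponent is best possible. By flow decomposition, some single path can feasibly carry at least $k/|E|$ units. The best single path is a maximum bottleneck path for the capacities $\lfloor b(v)/w(vu)\rfloor$ (infinite when $w(vu)=0$), and can be found in polynomial time.

## 3. PROOF OF THEOREMS 1.2 AND 1.3

We derive both results from Theorem 1.4, which is proved in Section 4.

### 3.1 Maximum flow

A simple path uses at most one edge leaving each node. So by (2), one unit of flow along any simple $rs$-path is feasible, and $k\ge1$ exactly when $s$ is reachable from $r$. The algorithm for Theorem 1.2 has three steps.

1. If $s$ is not reachable from $r$, return the zero flow.
2. By linear programming, find a fractional flow $x$ of maximum value $k^*$ subject to $W_x(v)\le b(v)$ for all $v$.
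3. Let $\ell=\lfloor\varepsilon k^*\rfloor$. Return the flow $f$ obtained by applying Theorem 1.4, with zero costs, to $(\ell/k^*)\,x$.

The program in step 2 is bounded, since every $rs$-path contains an edge of positive weight and the flow on each such edge is bounded. Also $k^*\ge k\ge1$. Thus $f$ has value $\ell\ge\lfloor\varepsilon k\rfloor$, and

$$W_f(v)\le\frac{\ell}{k^*}\,W_x(v)+w_{\max}(v)\le\varepsilon\, b(v)+w_{\max}(v).$$

Now let $\varepsilon=1/16$ and $k\ge1$, and suppose that $w_{\max}(v)\le\frac{15}{16}b(v)$ for all $v$. The better of $f$ and a single path is a feasible flow of value at least $q=\max\{1,\lfloor k/16\rfloor\}$. Since $k\le16q+15\le31q$, we obtain the ratios in the Claim. ∎

### 3.2 Minimum cost $k$-flow

Minimize $c\cdot x$ over the fractional flows $x$ of value $k$ with $x(e)\le1$ for all $e$ and $W_x(v)\le b(v)$ for all $v$. If $y\in P_k$, then the max-flow min-cut theorem, with capacities $y$, gives a fractional flow $x\le y$ of value $k$. This $x$ satisfies our constraints and costs at most $c\cdot y$. So if our program is infeasible, then $P_k=\emptyset$. Otherwise an optimal solution $x$ lies in $P_k$ and costs at most $\tau^*$.

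Apply Theorem 1.4 to $x$. The resulting flow $f$ has value $k$ and takes only the values 0 and 1, so its support $F$ contains $k$ edge-disjoint $rs$-paths. Finally, $c(F)=c\cdot f\le\tau^*$ and $w(F\cap\delta(v))=W_f(v)\le b(v)+w_{\max}(v)$. ∎

## 4. PROOF OF THEOREM 1.4

Construct a graph $G'$ by doing the following at every node $v$ with $\delta(v)\ne\emptyset$. List the edges leaving $v$ as $e_1,\dots,e_d$, with weights $w_1\ge\dots\ge w_d$. Add new nodes $v_1,\dots,v_d$ and a path

$$v\to v_d\to v_{d-1}\to\dots\to v_1$$

of zero-cost edges. Move the tail of each $e_i$ from $v$ to $v_i$, leaving its head unchanged.

Every fractional flow $g$ in $G$ extends uniquely to $G'$: conservation forces the edge entering $v_i$ to carry $g(e_1)+\dots+g(e_i)$. This is a bijection between the fractional flows of $G$ and those of $G'$, and it preserves value and cost.

Extend $x$ to $G'$, and give every edge $e$ of $G'$ the capacity $\lceil x(e)\rceil$. These capacities are integers and $x$ obeys them. So a min-cost flow computation returns an integral flow $f$ of value $\ell$ that obeys them too and has $c\cdot f\le c\cdot x$.

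It remains to bound $W_f(v)$. The capacity of the edge entering $v_i$ gives

$$D_i:=\sum_{j=1}^{i}\bigl(f(e_j)-x(e_j)\bigr)\le1\qquad(i=1,\dots,d).$$

Put $w_{d+1}=0$. Summing by parts, and using $w_i-w_{i+1}\ge0$, we get

$$W_f(v)-W_x(v)=\sum_{i=1}^d(w_i-w_{i+1})D_i\le\sum_{i=1}^d(w_i-w_{i+1})=w_{\max}(v).$$

∎
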